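# Large-sample theory for robust backfitting and its cross-validated bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust backfitting fits an additive model by cycling through local polynomial M-smoothers. Its existing justification concerns a population version of the algorithm. We study the sample version, including its bandwidth selector. We assume a fixed number $d$ of covariates with a positive Lipschitz density on a cube, smooth components, and symmetric errors with a bounded positive density. The polynomial degree is odd and the residual scale is fixed. No moments are required.

With overwhelming probability the algorithm converges geometrically: from any fixed bounded start for Huber-type losses, and from a Huber-type fit for Tukey's loss. We expand its limit uniformly over a fine grid covering a polynomial range of bandwidths.

We then consider the recommended cross-validation criterion, built from the median and the MAD. For a smooth error density with negative slope at its upper quartile, we find the limit laws of the selected bandwidths and of the resulting estimator. For local linear fits of non-quadratic components, each bandwidth has exact order $n^{-1/3}$ or $n^{-1/6}$, and never the optimal order $n^{-1/5}$. All $2^d$ combinations have positive limiting probability. If the slope is positive, which an arbitrarily small symmetric contamination can cause, the criterion selects an asymptotically worst element of the grid. In contrast, validation with the Huber or Tukey loss used for fitting is asymptotically optimal.

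**Keywords:** Additive models; Bandwidth selection; Cube-root asymptotics; M-smoothers; Robust estimation

## 1 Introduction

Suppose that a response $Y$ depends on covariates $\mathbf X=(X_1,\dots,X_d)^{\mathrm T}$ through the additive model

$$Y=g_0(\mathbf X)+\varepsilon,\qquad g_0(\mathbf x)=\mu_0+\sum_{j=1}^d g_{0,j}(x_j),\qquad \mathbb E g_{0,j}(X_j)=0. \tag{1}$$

The components can be estimated at a univariate rate (Stone, 1985), and they are usually computed by backfitting (Breiman and Friedman, 1985; Buja *et al.*, 1989). For least squares smoothers, bias and variance expansions are given in Opsomer and Ruppert (1997) and Opsomer (2000), under restrictions on the dependence among the covariates. Mammen *et al.* (1999) avoid such restrictions by modifying the algorithm.

To protect the fit against outlying responses, Boente *et al.* (2017) use local polynomial M-smoothers within backfitting. They prove Fisher consistency. For strictly increasing scores, they also show that the population algorithm decreases its objective. Their results leave open whether the sample algorithm converges and how accurate its output is. Rates are known for other robust additive estimators, based on marginal integration or splines (Boente and Martínez, 2017, 2023).

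The closest result for backfitting is due to Lee *et al.* (2010), who obtain asymptotic normality for local constant quantile smoothers. They need a consistent starting value, a number of sweeps of logarithmic order, and bandwidths of order $n^{-1/5}$. They conjecture that the first two restrictions are only technical.

The bandwidths are a second open issue. Least squares cross-validation is asymptotically optimal in kernel regression (Härdle and Marron, 1985), but it is sensitive to outliers. Leung (2005) studies cross-validation with a robust loss for univariate smoothers, and finds that the choice of loss has little asymptotic effect. Zheng and Yang (1998) prove consistency for a criterion based on the median. Following Bianco and Boente (2007) and Boente and Rodriguez (2008), Boente *et al.* (2017) minimize the squared median plus the squared median absolute deviation (MAD) of the leave-one-out residuals.

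In this paper we analyse the whole procedure. The setting is a fixed number of covariates with a positive Lipschitz density, smooth components, symmetric errors and a fixed residual scale. There are three results.

* **The algorithm converges.** For the Huber-type and Tukey losses, the sample iterates converge geometrically to a limit with an explicit linear expansion. Monotone scores need no consistent start, and Tukey's score is started from a monotone fit. The covariates may be strongly dependent. For Lipschitz scores this removes the restrictions met by Lee *et al.* (2010), but their check loss is not covered.
* **The median–MAD bandwidths have a limit law that avoids the optimum.** Suppose the error density is smooth with negative slope at its upper quartile, and the leading bias terms are nondegenerate. Then each component is either undersmoothed or oversmoothed by a power of $n$, and which of the two happens stays random in the limit. If the slope is positive, the criterion asymptotically maximizes the error.
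* **Validating with a robust loss repairs this.** Under the same nondegeneracy, it is asymptotically optimal. A polynomially small proportion $\pi$ of arbitrary outliers adds only $O(\pi)$ to the $L^2$ error.

The exponent $1/3$ behind the second result is that of the least median of squares estimator (Kim and Pollard, 1990). A failure of leave-one-out selection with another discontinuous criterion was found by Hall and Kang (2005). Here the residuals depend on the whole sample through a nonlinear iteration, and the limit is a Gaussian field with separate bias and variance directions.

Section 2 treats the algorithm. Section 3 gives the limit law for the median–MAD criterion, and Section 4 deals with validation by a robust loss. The proofs are in the Appendix.

## 2 The sample algorithm and its limit

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be i.i.d. observations from (1). Fix an odd degree $q$ and put $s=q+1$. Write $K_h(v)=K(v/h)/h$, $\mathbf Z(v)=(1,v,\dots,v^q)^{\mathrm T}$ and $\mathbf Z_j(x,y)=\mathbf Z((y-x)/h_j)$. The residual scale is absorbed into the score function $\psi$.

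The state of the algorithm consists of a number $\mu$ and functions $\boldsymbol\beta_j:[0,1]\to\mathbb R^{q+1}$, whose first coordinates are denoted $g_j$. As in Algorithm 2 of Boente *et al.* (2017), a *sweep* has three parts.

1. For $j=1,\dots,d$ in turn, and for every $x$, replace $\boldsymbol\beta_j(x)$ by the nearest solution $\boldsymbol\beta$ of
$$\sum_{i=1}^n K_{h_j}(X_{ij}-x)\,\psi\Big(Y_i-\mu-\sum_{k\ne j}g_k(X_{ik})-\boldsymbol\beta^{\mathrm T}\mathbf Z_j(x,X_{ij})\Big)\mathbf Z_j(x,X_{ij})=\mathbf 0 .$$
2. Subtract from each $g_j$ its sample mean.
3. Replace $\mu$ by the nearest solution of $\sum_i\psi\big(Y_i-\mu-\sum_jg_j(X_{ij})\big)=0$.

If $\psi$ is nondecreasing, the algorithm starts from any fixed bounded Borel state, for example zero. Otherwise it starts from the limit obtained with a nondecreasing score satisfying **R1** below. The limit is written $\widehat g_{\mathbf h}=\widehat\mu+\sum_j\widehat g_j$, and is set to zero if it does not exist.

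We use the following assumptions.

**E1** The distribution $F$ has an even, bounded, strictly positive density $f$. For every $\mathbf x$, the law of $\varepsilon$ given $\mathbf X=\mathbf x$ is within total variation distance $\pi=\pi_n$ of $F$, where $\pi\le n^{-a_0}$ for some $a_0>0$.

**R1** The score $\psi$ is odd, bounded and Lipschitz. Its derivative is Lipschitz on each of finitely many intervals partitioning $\mathbb R$, and $\gamma=\int\psi'\,dF>0$.

**A1** $\mathbf X$ has a Lipschitz density $p$ on $[0,1]^d$ that is bounded away from zero. Its marginals are denoted $p_j$.

**A2** Each $g_{0,j}$ has an $s$-th derivative that is Lipschitz and not constant.

**K1** $K$ is an even Lipschitz density on $\mathbb R$ with support in $[-1,1]$.

**H1** The bandwidth vector $\mathbf h$ ranges over $\mathcal H_n=H_n^d$, where $H_n\subset[n^{-a_1},n^{-a_2}]$, $1/3<a_1<1/2$ and $0<a_2<1/(3s)$. The set $H_n$ has polynomially many points. On the logarithmic scale, its largest gap in this interval tends to zero.

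**Remark 2.1.** The case $\pi=0$ is that of independent symmetric errors. Assumption **E1** also allows conditional laws $(1-\pi)F+\pi Q_{\mathbf x}$ with arbitrary $Q_{\mathbf x}$. Assumption **R1** holds for the Huber score, for $v/\sqrt{1+v^2}$ and for $\arctan v$. It holds for Tukey's bisquare when $f$ is strictly decreasing on $[0,\infty)$.

Our statements about convergence in probability or in distribution extend to an estimated scale that equals a fixed constant with probability tending to one. An example is a consistent estimator, however slow, rounded to a fixed grid whose cell boundaries avoid its limit.

Let $\mathbf e_1$ be the first unit vector, and define

$$K^*(v)=\mathbf e_1^{\mathrm T}\Big(\int\mathbf Z\mathbf Z^{\mathrm T}K\Big)^{-1}\mathbf Z(v)K(v),\qquad m_s=\int v^sK^*(v)\,dv,\qquad \sigma_\psi^2=\gamma^{-2}\int\psi^2\,dF .$$

The number $-m_s$ is the value at zero of the monic orthogonal polynomial of degree $s$ for $K$. That polynomial is even and has simple zeros, so $m_s\neq0$.

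Let $b_j(\mathbf x)=\sum_kb_{j,k}(x_k)$ be the additive function with bounded centred components such that

$$\mathbb E\{b_j(\mathbf X)\mid X_k\}=1_{\{k=j\}}\,\frac{m_s}{s!}\big\{g^{(s)}_{0,j}(X_j)-\mathbb Eg^{(s)}_{0,j}(X_j)\big\},\qquad 1\le k\le d .$$

Its existence and uniqueness are shown in the Appendix. By **A2**, the $b_j$ are linearly independent. Put

$$V_j^*(x)=\frac1{n\gamma p_j(x)}\sum_{i=1}^nK^*_{h_j}(X_{ij}-x)\psi(\varepsilon_i),$$

$$M_n(\mathbf h)=\mathbb E\Big\{\sum_jh_j^sb_j(\mathbf X)\Big\}^2+\sigma_\psi^2\|K^*\|_2^2\sum_j\frac1{nh_j}.$$

Let $\delta_0=\max_j\{h_j^s\vee(nh_j)^{-1/2}\}$ and $\delta=\delta_0\vee\pi$, so that $M_n(\mathbf h)\asymp\delta_0^2$. Finally, let $\mathrm{ISE}(\mathbf h)=\int(\widehat g_{\mathbf h}-g_0)^2p$.

An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, its probability exceeds $1-n^{-D}$ for large $n$.

**Theorem 2.1.** *Assume **E1**, **R1**, **A1**, **A2**, **K1** and **H1**. There are constants $C,\kappa>0$ and $\varrho<1$ such that the following hold w.o.p., for all $\mathbf h\in\mathcal H_n$.*

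*a) The iterates converge uniformly, and after $\ell$ sweeps they are within $C\varrho^\ell$ of their limit. Any two fixed admissible starts give the same limit.*

*b) Both $|\widehat\mu-\mu_0|$ and*
$$\max_j\sup_{h_j\le x\le1-h_j}\Big|\widehat g_j(x)-g_{0,j}(x)-V_j^*(x)-\sum_kh_k^sb_{k,j}(x)\Big|$$
*are at most $n^{-\kappa}\delta+C\pi$.*

*c) $|\mathrm{ISE}(\mathbf h)-M_n(\mathbf h)|\le n^{-\kappa}\delta^2+C\pi\delta$.*

In particular, let $\pi=0$ and let all $h_k\asymp n^{-1/(2s+1)}$. At an interior point $x$, part b) and the Lindeberg theorem give

$$\sqrt{nh_j}\Big\{\widehat g_j(x)-g_{0,j}(x)-\sum_kh_k^sb_{k,j}(x)\Big\}\Rightarrow N\big(0,\sigma_\psi^2\|K^*\|_2^2/p_j(x)\big).$$

This is the variance of the M-smoother that knows the other components.

## 3 Bandwidths chosen by the median and the MAD

Let $\widehat\varepsilon_i(\mathbf h)=Y_i-\widehat g_{\mathbf h}^{-i}(\mathbf X_i)$ be the leave-one-out residuals. Denote by $\widehat{\mathbf h}_{\mathrm R}$ any minimizer over $\mathcal H_n$ of

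$$L_{\mathrm R}(\mathbf h)=\big\{\operatorname{median}_i\widehat\varepsilon_i(\mathbf h)\big\}^2+\big\{\operatorname{MAD}_i\widehat\varepsilon_i(\mathbf h)\big\}^2 .$$

The MAD may carry any positive normalizing constant. Let $z=F^{-1}(3/4)$. We add one assumption.

**E2** We have $\pi=0$. The density $f$ has a Lipschitz derivative near $0$ and near $z$, and $\psi'$ is continuous at these two points.

### 3.1 The limit process

Reparametrize the bandwidths by $\mathbf t=\mathbf t(\mathbf h)$, where

$$t_j=\begin{cases}n^{1/3}h_j^s,&h_j\ge n^{-1/(2s+1)},\\ -n^{1/3}(nh_j)^{-1/2},&h_j<n^{-1/(2s+1)}.\end{cases}$$

Positive values measure bias and negative values measure noise. Every bandwidth of optimal order is sent to a point tending to zero.

Let $\mathcal B_1,\dots,\mathcal B_d$ be independent isonormal Gaussian processes on $L^2(\mathbb R)$, independent of $\mathbf X$. Put $k_t(v)=t^2K^*(t^2v)$ for $t<0$, and $k_t=0$ for $t\ge0$. Define

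$$U(\mathbf t,\mathbf x)=\sum_j\big\{t_j^+b_j(\mathbf x)+\sigma_\psi\,p_j(x_j)^{-1/2}\mathcal B_j(k_{t_j})\big\},$$

and set $U(\mathbf t)=U(\mathbf t,\mathbf X)$ and $M(\mathbf t)=\mathbb EU(\mathbf t)^2$. Let $W$ be the centred Gaussian field on $\mathbb R^d$ with

$$W(\mathbf 0)=0,\qquad \mathbb E\{W(\mathbf t)-W(\mathbf t')\}^2=\mathbb E|U(\mathbf t)-U(\mathbf t')| .$$

**Proposition 3.1.** *Assume the conditions of Theorem 2.1, **E2** and $f'(z)<0$. The field $|f'(z)|M+\sqrt{2f(z)}\,W$ has a continuous version with an almost surely unique minimizer $\boldsymbol\tau$. Moreover, $\mathbb P(\tau_j=0)=0$ for every $j$, and $\boldsymbol\tau$ falls in every nonempty open set with positive probability.*

### 3.2 The selected bandwidths and the resulting estimator

**Theorem 3.1.** *Assume the conditions of Theorem 2.1 and **E2**.*

*a) If $f'(z)<0$, then for every $\mathbf x\in(0,1)^d$,*
$$\Big(\mathbf t(\widehat{\mathbf h}_{\mathrm R}),\ n^{2/3}\mathrm{ISE}(\widehat{\mathbf h}_{\mathrm R}),\ n^{1/3}\{\widehat g_{\widehat{\mathbf h}_{\mathrm R}}(\mathbf x)-g_0(\mathbf x)\}\Big)\Rightarrow\big(\boldsymbol\tau,\ M(\boldsymbol\tau),\ U(\boldsymbol\tau,\mathbf x)\big),$$
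*where $\boldsymbol\tau$ is independent of $\mathcal B_1,\dots,\mathcal B_d$.*

*b) If $f'(z)>0$, then $\mathrm{ISE}(\widehat{\mathbf h}_{\mathrm R})/\max_{\mathbf h\in\mathcal H_n}\mathrm{ISE}(\mathbf h)\to1$ in probability.*

**Remark 3.1.** Consider case a) for local linear smoothers. The $j$-th bandwidth behaves like $\tau_j^{-2}n^{-1/3}$ when $\tau_j<0$, and like $\tau_j^{1/2}n^{-1/6}$ when $\tau_j>0$. By Proposition 3.1 there is no third possibility, and all $2^d$ sign patterns occur. Any deterministic choice $h_j\asymp n^{-a}$ with $1/6<a<1/3$ has an ISE of smaller order than the cross-validated one. The ratio to the best ISE grows like $n^{2/15}$, so the loss may be modest in small samples.

**Remark 3.2.** Case b) occurs in every gross-error neighbourhood of the standard normal density $\phi$. Take $f=(1-\epsilon)\phi+\epsilon k$, where $k$ is a smooth bounded even density with the same quartiles as $\phi$ and with $k'(z)>|\phi'(z)|/\epsilon$. For small $\epsilon$, Theorem 2.1 still gives the univariate rate at suitable bandwidths. The failure is therefore due to the selector alone.

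## 4 Bandwidths chosen by a robust loss

Let $\chi$ be a function whose derivative satisfies **R1**. One choice is the loss used for fitting. Let $\widehat{\mathbf h}_\chi$ minimize $L_\chi(\mathbf h)=n^{-1}\sum_i\chi(\widehat\varepsilon_i(\mathbf h))$ over $\mathcal H_n$.

**Theorem 4.1.** *Under the conditions of Theorem 2.1, there are $C,\kappa>0$ such that, w.o.p.,*
$$\mathrm{ISE}(\widehat{\mathbf h}_\chi)^{1/2}\le(1+n^{-\kappa})\min_{\mathbf h\in\mathcal H_n}\mathrm{ISE}(\mathbf h)^{1/2}+C\pi$$
*and $\mathrm{ISE}(\widehat{\mathbf h}_\chi)\le C(n^{-2s/(2s+1)}+\pi^2)$.*

When the Huber loss is used for both fitting and validation, the theorem covers every $F$ in **E1**, including those of Remark 3.2.

## A Appendix: Proofs

The positive constants $C,c,\kappa$ do not depend on $n$ or $\mathbf h$, and may change between lines. We write $A\prec B$ if, for each $\epsilon>0$, $|A|\le n^\epsilon B$ w.o.p., uniformly in $\mathbf h$ and in any other index. We write $A\ll B$, or $A=o_\prec(B)$, if $A\prec n^{-\kappa}B$ for some $\kappa>0$. Polynomially many such bounds hold simultaneously. Bernstein's inequality is applied to suprema of kernel sums through polynomial nets, without further comment.

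Note that $n^{-1/2}\ll\delta\ll1$. Fix $\zeta=n^{-\kappa_0}$, with $\kappa_0>0$ so small that

$$\delta\ll\zeta,\qquad \max_jh_j\le\zeta,\qquad n^{a_1-1/2}\ll\zeta^3 .$$

Let $\|\cdot\|$ be the supremum norm. For a function $v$ of $x_j$, put

$$[v]=\zeta\|v\|+\sup_{|x-y|\le\zeta h_j}|v(x)-v(y)| .$$

For a tuple of functions, take the maximum over its members.

Let $\mathbf N_j(x)=\mathbb E\{K_{h_j}(X_j-x)(\mathbf Z_j\mathbf Z_j^{\mathrm T})(x,X_j)\}$, which is uniformly positive definite. Put

$$\mathbf L_j(x,y)=\mathbf N_j(x)^{-1}K_{h_j}(y-x)\mathbf Z_j(x,y).$$

This kernel is bounded by $C/h_j$, vanishes for $|x-y|>h_j$, and is $C/h_j^2$-Lipschitz in $x$. It satisfies $\mathbb E(\mathbf L_j\mathbf Z_j^{\mathrm T})(x,X_j)=\mathbf I$. For $h_j\le x\le1-h_j$, its first coordinate is $K^*_{h_j}(y-x)/p_j(x)+O(1)$.

We describe a state by its error $\theta=(\theta_0,\dots,\theta_d)$, where

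$$\theta_0=\mu-\mu_0,\qquad \theta_j(x)=\boldsymbol\beta_j(x)-\big(h_j^kg^{(k)}_{0,j}(x)/k!\big)_{0\le k\le q}.$$

Let $u_j$ be the first coordinate of $\theta_j$, and put $u=\sum_{j=0}^du_j$ and $u_{-j}=u-u_j$. Let $r_j(x,y)$ be the remainder at $y$ of the degree $q$ Taylor expansion of $g_{0,j}$ at $x$. The estimating equations are $S_j(\theta)=0$, where

$$S_j(\theta)(x)=\frac1{n\gamma}\sum_i\mathbf L_j(x,X_{ij})\,\psi\big(\varepsilon_i+r_j(x,X_{ij})-\theta_j(x)^{\mathrm T}\mathbf Z_j(x,X_{ij})-u_{-j}(\mathbf X_i)\big).$$

The intercept is included as $j=0$, with $\mathbf L_0=\mathbf Z_0=1$ and no Taylor remainder. Define

$$\widehat P_jv(x)=\frac1{n\gamma}\sum_i\psi'(\varepsilon_i)\mathbf L_j(x,X_{ij})v(\mathbf X_i),\qquad P_jv(x)=\mathbb E\{v(\mathbf X)\mid X_j=x\},\qquad P_0=\mathbb E,$$

$$\mathbf V_j(x)=\frac1{n\gamma}\sum_i\mathbf L_j(x,X_{ij})\psi(\varepsilon_i),\qquad \mathbf D_j(x)=\mathbb E(\mathbf L_jr_j)(x,X_j).$$

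The first coordinates of $\mathbf V_j$ and $\mathbf D_j$ are written $V_j$ and $D_j$.

**Lemma A.1.** *The following hold w.o.p., simultaneously for all bounded Borel $\theta,\theta'$ and all $j$.*

*a) If $\|\theta\|,\|\theta'\|\le r\le1$, then*
$$\|S_j(\theta)-S_j(\theta')+(\theta_j-\theta_j')+\widehat P_j(u_{-j}-u'_{-j})\|\le C(r+\zeta)\|\theta-\theta'\| .$$

*b) $\|S_j(0)-\mathbf V_j-\mathbf D_j\|\le C\zeta\delta$. Also $[\mathbf V_j]+[\mathbf D_j]\prec\zeta\delta$.*

*c) $[\widehat P_ju_{-j}]\le C\zeta\|\theta\|$ and $\|\widehat P_ju_{-j}-\mathbf e_1P_ju_{-j}\|\le C[\theta]$.*

*d) Let $\xi_i=\xi(\varepsilon_i)$ satisfy $|\xi_i|\le n^{1/2}$, $\mathbb E|\xi_i|\le C$ and $\mathbb E(\xi_i\mid\mathbf X_i)=\bar\xi+O(\zeta)$. Let $\Phi(v)$ be $v$, $|v|$ or $v^2$, and let $k$ be its degree of homogeneity. Then*
$$\Big|\frac1n\sum_i\xi_i\Phi(u(\mathbf X_i))-\bar\xi\int\Phi(u)p\Big|\le C[\theta]\,\|\theta\|^{k-1}.$$

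**Proof.** a) For $|w|,|w'|\le C(r+\zeta)$,
$$\psi(\varepsilon_i+w)-\psi(\varepsilon_i+w')=(w-w')\{\psi'(\varepsilon_i)+O(r+\zeta)\},$$
unless $\varepsilon_i$ is within $C(r+\zeta)$ of a jump of $\psi'$. In that case the left side is still $O(|w-w'|)$. By **E1** and Bernstein's inequality, every window $|X_{ij}-x|\le2h_j$ contains at most $Cnh_j$ observations, of which at most $Cnh_j(r+\zeta)$ are exceptional. Likewise $(n\gamma)^{-1}\sum_i\psi'(\varepsilon_i)(\mathbf L_j\mathbf Z_j^{\mathrm T})(x,X_{ij})=\mathbf I+O(\zeta)$. This proves a).

b) Use the same expansion with $w=r_j=O(h_j^s)$ and $w'=0$, followed by Bernstein's inequality. For the second claim, moving $x$ by $\zeta h_j$ changes $\mathbf L_j$ by $O(\zeta/h_j)$ and $r_j$ by $O(\zeta h_j^s)$, while $\mathbb E\{\psi(\varepsilon)\mid\mathbf X\}=O(\pi)$. Bernstein's inequality applies again.

c) The first bound follows from the properties of $\mathbf L_j$. For the second, partition the $k$-th axis, $k\neq j$, into intervals $I$ of length between $\zeta h_k/2$ and $\zeta h_k$. Replacing $u_k$ by a step function on this partition costs $C[\theta]$. Since $nh_j|I|\zeta^2$ exceeds a positive power of $n$, Bernstein's inequality and **A1** give
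$$\widehat P_j1_{\{x_k\in I\}}=\mathbf e_1P_j1_{\{x_k\in I\}}+O(\zeta|I|).$$
Sum over $I$. The constant $u_0$ is treated in the same way.

d) By homogeneity take $\|\theta\|=1$. At a cost of $C[\theta]$, replace the components by step functions as above, with values in $\zeta\mathbb Z$. There are at most $\exp(Cn^{a_1}\zeta^{-1}\log n)$ choices. For each, a deviation of $\zeta$ from the mean has probability at most $2\exp(-cn^{1/2}\zeta^2)$. A union bound completes the proof. □

**Proof of Theorem 2.1.**

*Step 1: the linear population sweep.* Let $\varphi$ be a tuple of the same form as $\theta$. Set $\theta_j=\varphi_j-\mathbf e_1P_ju_{-j}$ for $j=1,\dots,d$ in turn, centre the $u_j$ at their expectations, and finally apply the same update with $j=0$. Write this map as $\theta\mapsto T\theta+Q\varphi$.

By **A1**, $T$ sends bounded sets to sets of uniformly bounded and uniformly Lipschitz functions, so it is compact. On the sum $u$ it acts as $(I-P_0)(I-P_d)\cdots(I-P_1)$, a product of orthogonal projections in $L^2(p)$.

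Suppose $T\theta=\lambda\theta$ with $|\lambda|\ge1$. Then every projection preserves the norm of $u$, so $P_ju=0$ for all $j$. As $u$ is additive, $u=0$. A state in the range of $T$ has zero intercept, centred continuous components and zero higher coordinates. Since $p>0$, we get $\theta=0$. Thus $T$ has spectral radius less than one.

The unique fixed point is $\Gamma\varphi=(I-T)^{-1}Q\varphi$. If $\varphi_j^1$ denotes the first coordinate of $\varphi_j$, its first coordinates are characterized by

$$u_0=\varphi_0,\qquad\mathbb Eu_j=0,\qquad u_j+\sum_{k\ge1,\,k\ne j}P_ju_k=\varphi^1_j-\mathbb E\varphi^1_j\quad(j\ge1). \tag{A.1}$$

This shows that the $b_j$ exist, are unique and are Lipschitz. The differences $u_j-(\varphi_j^1-\mathbb E\varphi^1_j)$ solve the same system with right side $-\sum_{k\ge1,\,k\ne j}P_j(\varphi^1_k-\mathbb E\varphi^1_k)$. Hence

$$\max_j\|u_j-\varphi^1_j\|\le C\,\mathfrak m(\varphi),\qquad\mathfrak m(\varphi)=\max_{0\le j\ne k\le d}\|P_j\varphi^1_k\| . \tag{A.2}$$

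*Step 2: the linear sample sweep.* Define $T_n$ and $Q_n$ in the same way, using $\widehat P_j$ and sample means. Following the successive updates with Lemma A.1 c) and d), we obtain

$$[T_n\theta+Q_n\varphi]\le C(\zeta\|\theta\|+[\varphi]),\qquad\|(T_n-T)\theta+(Q_n-Q)\varphi\|\le C([\theta]+[\varphi]).$$

In particular $\|T_n\|\le C$ and $\|(T_n-T)T_n\|\le C\zeta$. As in the theory of collectively compact approximation (Anselone, 1971), telescoping gives $\|T_n^{k+1}-T^kT_n\|\le C_k\zeta$. So some fixed power of $T_n$ has norm at most $1/2$, and $\|T_n^k\|\le C\varrho_0^k$ for a constant $\varrho_0<1$.

Let $\Gamma_n=(I-T_n)^{-1}Q_n$. The first displayed inequality gives $[\Gamma_n\varphi]\le C[\varphi]$. The second then gives

$$\|\Gamma_n\varphi-\Gamma\varphi\|\le C[\varphi]. \tag{A.3}$$

*Step 3: the nonlinear sweep near the truth.* Let $r$ be at most a small constant. Suppose that it bounds $\|\theta\|$, every $\|S_j(0)\|$ and the absolute sample means of the $g_{0,j}$.

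By Lemma A.1 a), the map $\theta_j(x)\mapsto\theta_j(x)+S_j(\theta)(x)$ is a $1/2$-contraction on a ball of fixed radius, and it moves the origin by at most $Cr$. The equation therefore has exactly one root in that ball. This root has size at most $Cr$, so it is the one selected by the algorithm.

Denote the sweep by $\mathcal T$. Let $\mathcal T'$ be the sweep for a second sample with the same covariates, which obeys the same bounds. Suppose that $\|S_j-S_j'-\varphi_j\|\le\mathcal E$ for all $j$ on the ball of radius $Cr$. Subtracting the two equations at each update and using Lemma A.1 a) gives, for $\|\theta\|,\|\theta'\|\le r$,

$$\|\mathcal T\theta-\mathcal T'\theta'-T_n(\theta-\theta')-Q_n\varphi\|\le C\{(r+\zeta)(\|\theta-\theta'\|+\|\varphi\|)+\mathcal E\}. \tag{A.4}$$

Similarly, by Lemma A.1 a) and b), $\mathcal T0=Q_n(\mathbf V+\mathbf D)+o_\prec(\delta)$.

Take $\mathcal T'=\mathcal T$ and $\varphi=0$ in (A.4). In the norm $\sum_{k\ge0}\varrho_0^{-k/2}\|T_n^k\theta\|$, which is uniformly equivalent to $\|\theta\|$, the map $\mathcal T$ contracts a ball of fixed radius into itself. Its fixed point $\widehat\theta$ has norm $\prec\delta$. Using (A.4) once more, and then (A.3), we find

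$$\widehat\theta=\Gamma(\mathbf V+\mathbf D)+o_\prec(\delta),\qquad[\widehat\theta]\ll\delta . \tag{A.5}$$

*Step 4: reaching that ball.* Let $\psi$ be nondecreasing, and put $\lambda(v)=\int\psi(y+v)\,dF(y)$. This function is odd and bounded, and it has a continuous positive derivative. Its primitive $\Lambda$ is strictly convex and satisfies $\Lambda(v)\ge c|v|-C$.

The population algorithm chooses $u_j(x)$ so that $P_j\lambda(u)(x)=0$. It then centres the components and solves $\mathbb E\lambda(u)=0$ for $u_0$. Neither a component update nor the last two operations together can increase $\mathbb E\Lambda(u)$. Hence $\mathbb E|u|$ stays bounded. Since $p$ is bounded below, so does each $\int_0^1|u_k-\int_0^1u_k|$.

Given $X_j=x$, the variable $v=\sum_{k\ge1,\,k\ne j}(u_k-\int_0^1u_k)$ therefore lies in a fixed compact set with probability at least $3/4$. The root $m$ of $\mathbb E\{\lambda(m+v)\mid X_j=x\}=0$ is then bounded. The derivative of this equation in $m$ is bounded below on bounded sets, and the equation is Lipschitz in $x$. Thus the centred iterates are uniformly bounded and uniformly Lipschitz.

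The population sweep is continuous in the supremum norm. At a cluster point $u^*$ of the iterates it cannot decrease $\mathbb E\Lambda$. By strict convexity, each component update leaves $u^*$ unchanged, so $P_j\lambda(u^*)=0$ for all $j$. Therefore $\mathbb E\{u^*\lambda(u^*)\}=0$ and $u^*=0$. The population iterates thus tend uniformly to zero.

We now compare a sample update with a population update. Fix a bounded input $u_{-j}$, let $\bar\lambda_x(m)=P_j\lambda(m+u_{-j})(x)$, and let $m(x)$ be its root. As a function of $\mathbf a=\theta_j(x)$, the vector $-\gamma\mathbf N_j(x)S_j(\theta)(x)$ is the gradient of a convex function. Uniformly in $x$ and in bounded $\mathbf a$, it is w.o.p. within $o(1)$ of
$$\mathbb E\{K_{h_j}(X_j-x)\mathbf Z_j\,\bar\lambda_x(\mathbf a^{\mathrm T}\mathbf Z_j)\}.$$
On the sphere of radius $\epsilon\le1$ about $m(x)\mathbf e_1$, the outward component of this vector is at least $c\epsilon$. Any change of the input by $\epsilon'$ in supremum norm changes $S_j$ by at most $C\epsilon'$. For $\epsilon'$ small, roots therefore exist and all lie inside the sphere.

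The same argument applies to the intercept, and the sample means converge. By induction, any fixed number of sample sweeps follows the population sweeps to any fixed accuracy, w.o.p. The iterates thus enter the ball of Step 3 after a bounded number of sweeps. For a score that is not monotone, the start has norm $\prec\delta$ and is already in that ball. This proves a).

*Step 5: the expansion.* For $j\neq k$, $P_jV_k$ is an average of bounded variables with mean $O(\pi)$. So $\mathfrak m(\mathbf V)\le C\pi+o_\prec(\delta)$.

The difference $D_j-h_j^sm_sg_{0,j}^{(s)}/s!$ is $O(h_j^{s+1})$ on $[h_j,1-h_j]$ and $O(h_j^s)$ elsewhere. It contributes $O(h_j^{s+1})$ to $\mathfrak m$. Also $V_j-V_j^*\prec h_j\delta$ on $[h_j,1-h_j]$. Part b) now follows from (A.1), (A.2) and (A.5).

Put $U_{\mathbf h}(\mathbf x)=\sum_j\{V_j^*(x_j)+h_j^sb_j(\mathbf x)\}$. Its components satisfy $[\,\cdot\,]\prec\zeta\delta$. The boundary strips have measure $O(\zeta)$, so

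$$\|\widehat g_{\mathbf h}-g_0-U_{\mathbf h}\|_{L^2(p)}\le C\pi+o_\prec(\delta). \tag{A.6}$$

For $j\ne k$, the covariance of $V_j^*$ and $V_k^*$ is $O(1/n)$. A direct calculation then gives $\mathbb E\int U_{\mathbf h}^2p=M_n+O(\zeta\delta^2+\pi\delta)$.

Changing one observation changes $U_{\mathbf h}$ by at most $C/n$ in $L^1(p)$. McDiarmid's inequality, applied to $\int\min(|U_{\mathbf h}|,n^\epsilon\delta)^2p$, gives
$$\int U_{\mathbf h}^2p-\mathbb E\int U_{\mathbf h}^2p\prec\delta n^{-1/2}.$$
The truncation has negligible effect, because $\|U_{\mathbf h}\|\prec\delta$ and $U_{\mathbf h}$ is polynomially bounded. This proves c). □

Let $\Delta_i=\widehat g^{-i}_{\mathbf h}(\mathbf X_i)-g_0(\mathbf X_i)$, so that $\widehat\varepsilon_i=\varepsilon_i-\Delta_i$. Deleting one observation changes $\mathbf V$ by $O(\delta^2)$. Applying (A.5) to both samples gives

$$\Delta_i=(\widehat g_{\mathbf h}-g_0)(\mathbf X_i)+o_\prec(\delta). \tag{A.7}$$

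Cross-validation requires accuracy $o(\delta^2)$, which the next two lemmas provide. Write $\mathcal R=\widehat g_{\mathbf h}-g_0-\sum_{j\ge1}V_j$.

**Lemma A.2.** *Consider two samples satisfying **E1**, with the same covariates and with independent triples $(\mathbf X_i,\varepsilon_i,\varepsilon_i')$. Suppose that:*

* *$\mathbb E\{\psi(\varepsilon_i)-\psi(\varepsilon_i')\mid\mathbf X_i\}=0$;*
* *on a fixed neighbourhood of zero, $w\mapsto\psi(\varepsilon_i+w)-\psi(\varepsilon_i'+w)$ is bounded by $C\eta$ and is $C\eta$-Lipschitz;*
* *$\mathbb P(\varepsilon_i\ne\varepsilon_i'\mid\mathbf X_i)\le\nu_i$, where the constants $\nu_i\le1$ have average $\nu$.*

*Then*
$$\|\widehat g_{\mathbf h}-\widehat g'_{\mathbf h}\|\prec\eta(\delta\sqrt\nu+\delta^2),\qquad\|\mathcal R-\mathcal R'\|\prec\eta(\delta\sqrt\nu+n^{-\kappa}\delta^2).$$

**Proof.** Let $\varphi=\mathbf V-\mathbf V'$. Bernstein's inequality gives
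$$[\varphi]\prec\zeta\eta(\delta\sqrt\nu+\delta^2),\qquad\mathfrak m(\varphi)\prec\eta(\sqrt{\nu/n}+1/n).$$
The number of changed errors in any window is $\prec nh_j\nu+1$. Hence (A.4) applies at the two fixed points with $r\prec\delta$ and $\mathcal E\prec\eta\delta(\nu+\delta^2)$. Together with (A.3), it yields
$$\|\widehat\theta-\widehat\theta'-\Gamma\varphi\|\le C([\varphi]+\mathcal E).$$
Both claims follow from (A.2). □

**Lemma A.3.** *Let $\xi_i=\xi(\mathbf X_i,\varepsilon_i)$ satisfy $\mathbb E(\xi_i\mid\mathbf X_i)=0$, $\mathbb E(|\xi_i|\mid\mathbf X_i)\le C$ and $|\xi_i|\le B$, where $1\le B\le n^{1/2}$. Then*
$$\frac1n\sum_i\xi_i\Delta_i\prec\delta\sqrt{B/n}+n^{-\kappa}\delta^2 .$$

**Proof.** Write $\Delta_i=\sum_{j\ge1}V_j^{-i}(X_{ij})+\mathcal R^{-i}(\mathbf X_i)$. The first part produces a U-statistic. By de la Peña and Montgomery-Smith (1995), for independent $O_i$ with independent copies $O_i'$, and any kernel $H$,
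$$\mathbb P\Big(\Big|\sum_{i\ne l}H(O_i,O_l)\Big|\ge t\Big)\le C\,\mathbb P\Big(C\Big|\sum_{i\ne l}H(O_i,O_l')\Big|\ge t\Big).$$
After decoupling, the functions $V_j^{-i}$ are $\prec\delta$ and independent of the first sample. Bernstein's inequality bounds this part by $\delta\sqrt{B/n}$.

For the second part we adapt the dyadic argument of Feldman and Vondrák (2019) and Bousquet *et al.* (2020). Draw a second set of errors, conditionally independent of the first given the covariates and with the same conditional law. At level $k\ge0$, divide the indices into consecutive blocks of length $m_k=2^k\lceil B\rceil$, the last one possibly shorter. Stop when there is a single block.

Let $\mathcal R_i^{(k)}$ be $\mathcal R^{-i}(\mathbf X_i)$, recomputed with the new errors on the level $k$ block containing $i$. By Lemma A.2, replacing $\mathcal R^{-i}(\mathbf X_i)$ by $\mathcal R_i^{(0)}$ changes the average by no more than the claimed bound. The same lemma gives
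$$\mathcal R_i^{(k)}-\mathcal R_i^{(k+1)}\prec\delta\sqrt{m_k/n}+n^{-\kappa}\delta^2 .$$

For $i$ in a given level $k$ block, these differences do not involve the original errors of that block. Condition on everything else. By Bernstein's inequality, their $\xi_i$-weighted sum over the block is $\prec\sqrt{m_kB}$ times the last bound. There are $O(n/m_k)$ blocks, so each of the $O(\log n)$ levels contributes at most the claimed amount.

At the top level, $\mathcal R_i^{(k)}\prec\delta$ involves no original errors. It contributes $\prec\delta\sqrt{B/n}$. □

**Proof of Proposition 3.1.** Throughout, $|\mathbf t|$ is the maximum norm. We have $\|k_t\|_2=t^-\|K^*\|_2$, and differentiation gives $\|k_t-k_{t'}\|_2\le C|t-t'|$. Since the $b_j$ are linearly independent,
$$\mathbb E\{U(\mathbf t)-U(\mathbf t')\}^2\asymp|\mathbf t-\mathbf t'|^2 .$$

Let $(\Omega,P)$ carry $U$, and let $\mathcal N$ be a white noise on $\mathbb R\times\Omega$ with intensity $dy\,dP$. In the manner of Chentsov (1957), we may take
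$$W(\mathbf t)=\int_\Omega\int_0^{U(\mathbf t)(\omega)}\mathcal N(dy,d\omega),$$
with an oriented inner integral. Dudley's bound gives continuity and $\mathbb E\sup_{|\mathbf t|\le R}|W(\mathbf t)|\le C\sqrt R$. Summing over dyadic $R$ shows that the field with its quadratic drift tends to infinity almost surely.

A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely attains its infimum at no more than one point (Kim and Pollard, 1990, Lemma 2.6). So $\boldsymbol\tau$ is unique.

*Full support.* Shifting $\mathcal N$ by a square integrable function gives an equivalent law. Fix $\mathbf t_0$ and use the shift
$$A\operatorname{sign}\{y-U(\mathbf t_0)\}1_{\{|y-U(\mathbf t_0)|\le1\}}.$$
Up to a constant, this adds $A\,\mathbb E\min\{|U(\mathbf t)-U(\mathbf t_0)|,1\}$ to $W$. That function is continuous and vanishes only at $\mathbf t_0$. The shifted minimizers stay in a compact sublevel set of the original field, so they tend to $\mathbf t_0$ as $A\to\infty$. Every neighbourhood of $\mathbf t_0$ thus has positive probability.

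*The hyperplanes $t_j=0$.* Fix $R$. The variable $U^*=\sup_{|\mathbf t|\le R}|U(\mathbf t)|$ has all moments. The shift $2y1_{\{|y|\le U^*\}}$ is therefore square integrable, and it adds $M$ to $W$ on $[-R,R]^d$. It suffices to show that $W$ itself almost surely does not attain its minimum over this cube on $\{t_j=0\}$.

For $k\in L^2(\mathbb R)$, define $W(\mathbf t,k)$ by the same white noise integral, with $U(\mathbf t)$ replaced by $U(\mathbf t)+\sigma_\psi p_j(X_j)^{-1/2}\mathcal B_j(k)$. Let
$$w(k)=\min\{W(\mathbf t,k):|\mathbf t|\le R,\ t_j=0\}.$$
On this index set, the variances of increments depend on $k,k'$ only through $\|k-k'\|_2$. Hence the joint law of the differences $w(k)-w(k')$ is invariant under affine isometries of $L^2(\mathbb R)$. By Dudley's bound, $w$ is continuous in probability. By the uniqueness lemma, $w(k)\ne w(0)$ almost surely for each $k\ne0$.

For $-R\le t<0$, let $E_t=\{w(k_t)>w(0)\}$. If the minimum is attained on the hyperplane, any finitely many of the $E_t$ occur, up to a null set. Let $E$ be an intersection of finitely many of them. The reflection
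$$\Theta_tk=k+k_t-2\langle k,k_t\rangle k_t/\|k_t\|_2^2$$
exchanges $0$ and $k_t$. As $t\uparrow0$, $k_t\to0$ in norm and $k_t/\|k_t\|_2\to0$ weakly. So $\Theta_tk\to k$ for every fixed $k$.

The reflection thus turns $E_t$ into its complement, while it changes $E$ by an event of vanishing probability. Therefore $\mathbb P(E\cap E_t)\to\mathbb P(E)/2$. Repeating this produces finite intersections of arbitrarily small probability, which proves the claim. □

**Proof of Theorem 3.1.** Here $\delta=n^{-1/3}|\mathbf t(\mathbf h)|$. We use the unnormalized MAD. A normalizing constant only multiplies the leading terms in (A.10) below, because the squared median is negligible.

*Step 1: rounding the errors near the quartiles.* Put
$$\bar\delta=\delta\vee n^{-1/3},\qquad\eta=n^\alpha(\delta\vee n^{-1/3+\alpha}),$$
with $\alpha>0$ so small that $\eta^{5/2}\ll\bar\delta^2$. Let $\bar\varepsilon_i=y$ if $|\varepsilon_i-y|\le\eta$ for some $y\in\{-z,0,z\}$, and let $\bar\varepsilon_i=\varepsilon_i$ otherwise. Let $\mathcal F$ be generated by all the $(\mathbf X_i,\bar\varepsilon_i)$. Denote by $\bar\Delta_i$ and $\bar U_{\mathbf h}$ the quantities computed from the rounded errors. They are $\mathcal F$-measurable.

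By symmetry and **E2**, Lemma A.2 applies with $C\eta$ in place of both $\pi$ and $\nu$. Hence
$$\bar\Delta_i-\Delta_i\prec\eta^{5/2}\ll\bar\delta^2 .$$
Bernstein's inequality gives the same bound for $\|\bar U_{\mathbf h}-U_{\mathbf h}\|$. The median and the MAD are Lipschitz in the maximum norm, so we may work with the residuals $\varepsilon_i-\bar\Delta_i$. Let $\bar F$ be their empirical distribution function, and let $F_n$ be that of the $\varepsilon_i$.

*Step 2: expansion of the criterion.* For $y\in\{-z,0,z\}$, put
$$\xi_i^y=1_{\{\bar\varepsilon_i=y\}}/\mathbb P(|\varepsilon-y|\le\eta)\le C/\eta .$$
For an $\mathcal F$-measurable vector $v$ with $\max_i|v_i|\le\eta$, define
$$G_y(v)=\frac1n\sum_i\Big[1_{\{\varepsilon_i\le y+v_i\}}-1_{\{\varepsilon_i\le y\}}-\xi_i^y\{F(y+v_i)-F(y)\}\Big].$$
The vectors used below satisfy this size condition w.o.p. Given $\mathcal F$, the summands are independent and centred. Therefore

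$$G_y(v)-G_y(v')\prec\Big(n^{-2}\sum_i\xi_i^y|v_i-v_i'|\Big)^{1/2}+\frac1n . \tag{A.8}$$

Let $\Delta_\bullet=n^{-1}\sum_i\Delta_i$. By Lemma A.1 d), (A.1), (A.5)–(A.7) and Theorem 2.1 c),
$$\Delta_\bullet\ll\delta,\qquad\frac1n\sum_i\xi_i^y\Delta_i^2=M_n+o_\prec(\delta^2),\qquad\frac1n\sum_i\xi_i^y|\Delta_i-U_{\mathbf h}(\mathbf X_i)|\ll\delta .$$
By Bernstein's inequality and Lemma A.3,
$$\frac1n\sum_i(\xi_i^y-1)\prec(n\eta)^{-1/2}\ll\bar\delta,\qquad\frac1n\sum_i(\xi^y_i-1)\Delta_i\ll\bar\delta^2 .$$

Choose $c_n=n^{-\kappa}\bar\delta$, with $\kappa$ so small that $n^{-1/2}$, $\Delta_\bullet$ and $\bar\delta^2$ are all $\ll c_n$. Write $G_y(\mathbf h)$ for $G_y$ evaluated at $(\bar U_{\mathbf h}(\mathbf X_i))_i$. By (A.8), $G_y(\mathbf h)\prec(\bar\delta/n)^{1/2}\le\bar\delta^2$.

Expand $F$ to second order at $y$, and use (A.8) with the preceding estimates. For $|a|\le c_n$ this gives

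$$\bar F(y+a)=F_n(y)+f(y)(a+\Delta_\bullet)+\tfrac12f'(y)M_n+G_y(\mathbf h)+o_\prec(\bar\delta^2). \tag{A.9}$$

A polynomial grid and the monotonicity of $\bar F$ make this uniform in $a$. It then holds for left limits as well.

Taking $y=0$ shows that the median $\widehat m$ satisfies $|\widehat m|\le c_n/4$, so $\widehat m^2\ll\bar\delta^2$. Put $G=G_z-G_{-z}$. For $|a|\le c_n/2$, the proportion of residuals within $z+a$ of $\widehat m$ is
$$F_n(z)-F_n(-z)+2f(z)a+f'(z)M_n+G(\mathbf h)+o_\prec(\bar\delta^2).$$
The terms in $\widehat m$ and $\Delta_\bullet$ cancel because $f$ is even. This proportion crosses $1/2$ within the stated range of $a$. Solving for the crossing point and squaring gives

$$L_{\mathrm R}(\mathbf h)=z_n^2+\frac z{f(z)}\{-f'(z)M_n(\mathbf h)-G(\mathbf h)\}+o_\prec(\bar\delta^2), \tag{A.10}$$

where $z_n=z+\{1/2-F_n(z)+F_n(-z)\}/\{2f(z)\}$ does not depend on $\mathbf h$.

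By **H1**, $n^{-2/3}\ll\max_{\mathbf h}M_n(\mathbf h)$. Hence $G$ and the remainder in (A.10) are uniformly $\ll\max_{\mathbf h}M_n(\mathbf h)$. If $f'(z)>0$, a minimizer of $L_{\mathrm R}$ therefore maximizes $M_n$ up to a factor $1+o(1)$. With Theorem 2.1 c), this proves b).

*Step 3: weak convergence.* From now on $f'(z)<0$. On $\{|\mathbf t(\mathbf h)|\le n^\alpha\}$, neither $\eta$ nor $\mathcal F$ depends on $\mathbf h$. Put $W_n(\mathbf h)=-n^{2/3}G(\mathbf h)$.

Given $\mathcal F$, an increment of $W_n$ is $n^{-1/3}$ times a sum of independent, centred, signed Bernoulli variables. Their success probabilities are $\prec\delta/\eta+\eta\ll1$. Write $\mathbf t=\mathbf t(\mathbf h)$ and $\mathbf t'=\mathbf t(\mathbf h')$, and let $|\mathbf t|,|\mathbf t'|\le R$ with $1\le R\le n^\alpha$. Lemma A.1 d) and McDiarmid's inequality give, w.o.p.,

$$\operatorname{Var}\{W_n(\mathbf h)-W_n(\mathbf h')\mid\mathcal F\}=\{2f(z)+o(1)\}\,n^{1/3}\,\mathbb E\int|U_{\mathbf h}-U_{\mathbf h'}|p+O(n^{-\kappa}R). \tag{A.11}$$

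The same holds with $W_n(\mathbf h')$ and $U_{\mathbf h'}$ replaced by zero.

In $n^{1/3}U_{\mathbf h}$, the $j$-th bias term is $O(n^{-\kappa})$ when $t_j<0$. The $j$-th noise term is $O(n^{-\kappa})$ in $L^2$ when $t_j>0$. For $t_j<0$ we have $h_j=n^{-1/3}t_j^{-2}$. Computing second moments thus bounds (A.11) by $C(|\mathbf t-\mathbf t'|+n^{-\kappa}R)$.

Along sequences where $\mathbf t(\mathbf h)$ converges, the Lindeberg theorem gives finite-dimensional convergence of $n^{1/3}U_{\mathbf h}(\mathbf x)$ to $U(\mathbf t,\mathbf x)$ at every interior $\mathbf x$. The second moments are uniformly bounded, so (A.11) tends to $2f(z)\mathbb E|U(\mathbf t)-U(\mathbf t')|$. A second application of the Lindeberg theorem, conditional on $\mathcal F$, shows that the finite-dimensional laws of $W_n$ converge to those of $\sqrt{2f(z)}\,W$.

For tightness, chain over dyadic cubes in $\mathbf t$ down to side $n^{-\kappa}R$. Bound each link by the conditional Bernstein inequality, whose summands are $O(n^{-1/3})$. The last link involves only polynomially many bandwidths. For $0<r\le R$ we obtain, w.o.p.,

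$$\mathbb E\Big\{\max_{|\mathbf t|,|\mathbf t'|\le R,\ |\mathbf t-\mathbf t'|\le r}|W_n(\mathbf h)-W_n(\mathbf h')|\,\Big|\,\mathcal F\Big\}\le C\sqrt{r\log(eR/r)}+Cn^{-\kappa}\sqrt R,$$

$$\mathbb E\Big\{\max_{|\mathbf t|\le R}|W_n(\mathbf h)|\,\Big|\,\mathcal F\Big\}\le C\sqrt R . \tag{A.12}$$

By **H1**, $\mathbf t(\mathcal H_n)$ becomes dense in every compact set. Extend the processes to $\mathbb R^d$ by using a nearest point of $\mathbf t(\mathcal H_n)$. Then $W_n\Rightarrow\sqrt{2f(z)}\,W$ uniformly on compact sets, conditionally on $\mathcal F$.

The same chaining, applied unconditionally, gives $n^{1/3}U_{\mathbf h}(\mathbf x)\Rightarrow U(\cdot,\mathbf x)$ as a process. These two limits are independent, because $\bar U_{\mathbf h}$ is $\mathcal F$-measurable and the conditional limit law of $W_n$ is not random. Also $n^{2/3}M_n(\mathbf h)-M(\mathbf t)\to0$ uniformly on compact sets.

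*Step 4: the minimizer.* We have $n^{2/3}M_n(\mathbf h)\ge c|\mathbf t|^2$. After multiplication by $n^{2/3}$, the remainder in (A.10) is at most $n^{-\kappa}(1+|\mathbf t|^2)$.

If $|\mathbf t|>n^\alpha$, then $G\prec(\delta/n)^{1/2}\ll M_n$, so these bandwidths are not selected. For the others, apply (A.12) and Markov's inequality on dyadic shells. The probability that $|W_n|$ exceeds half the drift somewhere in $R\le|\mathbf t|\le n^\alpha$ is at most $CR^{-3/2}+o(1)$. Comparison with a bandwidth for which $|\mathbf t|\le1$ shows that $\mathbf t(\widehat{\mathbf h}_{\mathrm R})$ is tight.

Tight minimizers of processes that converge weakly on compact sets converge in law to the minimizer of a continuous limit, provided it is unique (van der Vaart and Wellner, 1996, Theorem 3.2.2). The convergence is joint with that of the processes in Step 3. Thus $\mathbf t(\widehat{\mathbf h}_{\mathrm R})\Rightarrow\boldsymbol\tau$. The other two coordinates follow from Theorem 2.1 b) and c). □

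**Proof of Theorem 4.1.** Treating the jumps of $\chi''$ as in Lemma A.1 a), we have
$$L_\chi(\mathbf h)=\frac1n\sum_i\chi(\varepsilon_i)-\frac1n\sum_i\chi'(\varepsilon_i)\Delta_i+\frac1{2n}\sum_i\chi''(\varepsilon_i)\Delta_i^2+o_\prec(\delta^2).$$
The first term does not depend on $\mathbf h$. By (A.7) and Lemma A.1 d), the third term equals $\frac12\big(\int\chi''dF\big)\mathrm{ISE}(\mathbf h)+o_\prec(\delta^2)$.

In the second term, subtract $\mathbb E\{\chi'(\varepsilon_i)\mid\mathbf X_i\}=O(\pi)$ from $\chi'(\varepsilon_i)$. Lemma A.3 shows that the centred part is $o_\prec(\delta^2)$. The other part is at most $C\pi n^{-1}\sum_i|\Delta_i|\le C\pi\delta$, by Lemma A.1 d) and Theorem 2.1 c). The latter also gives $\delta\le C(\mathrm{ISE}(\mathbf h)^{1/2}+\pi)$.

Let $x=\mathrm{ISE}(\widehat{\mathbf h}_\chi)^{1/2}$ and $y=\min_{\mathbf h}\mathrm{ISE}(\mathbf h)^{1/2}$. Comparing the criterion at the two bandwidths gives
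$$x^2-y^2\le C\pi(x+\pi)+Cn^{-\kappa}x^2 .$$
If $x\le\pi$, the first claim is immediate. Otherwise, division by $x$ gives $x-y\le2C\pi+Cn^{-\kappa}x$, which proves it after adjusting the constants. For the second claim, apply Theorem 2.1 c) with all $h_j\asymp n^{-1/(2s+1)}$. □
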